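\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\SM}{\mathcal S}
\newcommand{\AM}{\mathcal A}
\newcommand{\MM}{\mathcal M}
\newcommand{\Cphi}{C_\Phi}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nm}{\nu_{\min}}
\newcommand{\AR}{\textsf{AdaptReduce}}

\title{Removing Smoothness from Regularized Projected Policy Gradient:\\ A Tight Exponential Lower Bound for Shannon Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Li, Xie and Zhang proved polynomial rates for projected gradient ascent in MDPs with a smooth regularizer. They conjectured that smoothness, which excludes Shannon entropy, can be removed. We show that for Shannon entropy convergence survives but the polynomial rate does not. At temperature $\lambda$, every predetermined step-size sequence needs $\exp\big(\frac{1-o(1)}{(1-\gamma)\lambda}\big)$ iterations to reach constant accuracy on some five-state, two-action MDP, and a constant step size attains this exponent. Their adaptive reduction of $\lambda$ remains exponentially slow. Every other Tsallis entropy with index in $(0,2]$ admits a polynomial rate. Finally, on two-action MDPs, step sizes chosen from the observed gradients make the same iteration polynomial for Shannon entropy too.
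\end{abstract}

\section{Introduction}
Policy gradient methods are a standard tool of reinforcement learning, and their objective often includes a regularizer that keeps the policy stochastic. The simplest such method takes a gradient step on the table of action probabilities and projects back onto the simplex. Without regularization its iteration complexity is well understood \cite{agarwal,xiao,liuppg}.

Yang et al.\ \cite{yang} analyzed this method with a bounded, strongly convex regularizer $\Omega$. They proved an $O(1/\varepsilon^2)$ bound at a fixed temperature $\lambda$ (their Theorem 3.6). Their scheme \AR, which halves $\lambda$ between epochs, finds an $\varepsilon$-optimal policy of the unregularized MDP in $O(1/\varepsilon)$ iterations (their Theorem 3.7). However, both results require $\Omega$ to be smooth, and the most common regularizer, Shannon entropy, is not. Their Remark 3.6 conjectures that a convergence result holds without smoothness.

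How much of these results, then, survives when smoothness is dropped? We show that this depends on the slope of $\Omega$ at the boundary of the simplex. With $H=1/(1-\gamma)$, our contributions are the following.
\begin{itemize}
\item We prove a lower bound for regularizers with infinite boundary slope. It covers all predetermined step sizes, including unbounded, non-monotone and random ones. For Shannon entropy it is $e^{(1-o(1))H/\lambda}$, and for Tsallis entropy of index $q<1$ it has order $\lambda^{-1/(1-q)}$. Both bounds are tight. The failure is not only a matter of undefined gradients: the iterates can stay in the interior forever without converging.
\item We show that \AR{} with Shannon entropy needs $\exp(\Theta(H^2/\varepsilon))$ iterations. A bounded gradient, on the other hand, is enough to keep the $O(1/\varepsilon)$ rate.
\item We give an adaptive step-size rule that is polynomial for Shannon entropy on every two-action MDP, uniformly in $\lambda$. So the restriction to predetermined steps cannot be removed from the lower bound.
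\end{itemize}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Regularizer & Step sizes & Regularized MDP & Unregularized MDP\\
 & & (fixed small $\varepsilon$, $\lambda\to0$) & (\AR, $\varepsilon\to0$)\\
\hline
Tsallis, $0<q<1$ & predetermined & $\Theta(\lambda^{-1/(1-q)})$ & $O(\varepsilon^{-(2-q)/(1-q)})$\\
Shannon, $q=1$ & predetermined & $e^{(1+o(1))H/\lambda}$ & $e^{\Theta(H^2/\varepsilon)}$\\
Tsallis, $1<q<2$ & predetermined & $O(1)$ & $O(1/\varepsilon)$\\
Shannon, $q=1$ & adaptive & $O(1)$ & $\mathrm{poly}(1/\varepsilon)$\\
\hline
\end{tabular}
\caption{Worst-case iteration complexity of projected gradient ascent on two-action MDPs. The discount factor, the number of states and the initial distribution are held fixed. None of these regularizers is smooth.}
\label{tab}
\end{table}

\subsection{Related Work}
For unregularized projected policy gradient, Agarwal et al.\ \cite{agarwal} proved an $O(1/\varepsilon^2)$ bound. Xiao \cite{xiao} improved it to $O(1/\varepsilon)$, and Liu et al.\ \cite{liuppg} allowed any constant step size. Non-smooth regularizers can be handled by changing the update, as in natural policy gradient \cite{cen} and policy mirror descent \cite{lan,zhan}. Projected subgradient methods have been analyzed under hidden convexity with bounded subgradients \cite{fhh}. These results do not cover the Euclidean iteration with an unbounded gradient, and we know of no earlier exponential lower bound for it.

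Under softmax parameterization, Li et al.\ \cite{li} proved that unregularized policy gradient can take exponential time. There the cause is a vanishing gradient along a long chain of states. Here the MDP has constant size and the gradient is large. Labbi et al.\ \cite{labbi} obtained exponential upper bounds for Shannon entropy and polynomial ones for Tsallis entropy, each under a parameterization matched to the regularizer. In general optimization, Zhang et al.\ \cite{zhang} separated clipped steps from constant steps under relaxed smoothness.

Our upper bounds use known tools: policy mixing \cite{kl}, statewise improvement \cite{liuppg,liuelem}, the treatment of H\"older gradients as inexactly smooth \cite{nesterov}, and Shor's analysis of normalized steps \cite{shor,grimmer}. The non-convergent runs come from the nested-interval method of one-dimensional dynamics \cite{ly}.

\section{Preliminaries and Notation}
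\paragraph{Markov Decision Processes.}
We consider finite MDPs $(\SM,\AM,P,r,\nu,\gamma)$ with rewards in $[0,1]$ and $\nm:=\min_s\nu(s)>0$. The initial distribution $\nu$ is used both for gradients and for evaluation. The visitation weights $w^\pi(s)=\sum_{k\ge0}\gamma^k\Pr^\pi(s_k=s)$ satisfy $w^\pi(s)\ge\nm$ and $\sum_sw^\pi(s)=H$.

\paragraph{Regularizers.}
Let $\Omega(p)=\sum_a\phi(p_a)-|\AM|\phi(1/|\AM|)$, where $\phi$ is continuous and convex on $[0,1]$ and continuously differentiable on $(0,1]$. Then $\Omega$ vanishes at the uniform distribution and $0\le\Omega\le\Cphi:=\max\Omega$. We call $\Omega$ \emph{steep} if $\phi'(0+)=-\infty$. The Tsallis regularizer of index $q\in(0,2]$ has
\[
\phi'(x)=\frac{x^{q-1}-1}{q-1},\qquad \phi''(x)=x^{q-2},
\]
and $q=1$ denotes Shannon entropy, $\phi'(x)=\log x$. All of these are bounded and strongly convex. They are steep for $q\le1$ and smooth only for $q=2$.

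For two actions we put $\psi(x)=\phi'(1-x)-\phi'(x)$. This function is nonincreasing, $\psi(1-x)=-\psi(x)$, and $\int_0^{1/2}\psi=\Cphi$. Hence $\psi(x)\le\Cphi/x$ on $(0,1/2]$.

\paragraph{Regularized Markov Decision Processes.}
As in \cite{geist,yang}, $V_\lambda^\pi$ is the value of $\pi$ for the reward $r(s,a)-\lambda\Omega(\pi(\cdot|s))$, and $V_\lambda^*$ is its maximum. We write $Q_\lambda^\pi=r+\gamma PV_\lambda^\pi$ and $\err_\lambda(\pi)=V_\lambda^*(\nu)-V_\lambda^\pi(\nu)$. All values lie in $[-\lambda\Cphi H,H]$, and
\begin{equation}\label{eq:bias}
|\err_\lambda(\pi)-\err_0(\pi)|\le\lambda\Cphi H.
\end{equation}

\paragraph{Bregman Divergence.}
We write $D_\Omega(p'\|p)=\Omega(p')-\Omega(p)-\langle\nabla\Omega(p),p'-p\rangle$.

\section{Methodology}\label{sec:main}
\begin{algorithm}[htb]
\caption{Projected Gradient Ascent (Algorithm 4 of \cite{yang}, with variable parameters)}
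\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} step sizes $\eta_t>0$, temperatures $\lambda_t>0$, and the uniform policy $\pi_0$.
\FOR{$t=0,1,2,\dots$}
\STATE $\pi_{t+1}(\cdot|s)=\mathrm{Proj}_{\Delta(\AM)}\Big(\pi_t(\cdot|s)+\eta_tw^{\pi_t}(s)\big[Q_{\lambda_t}^{\pi_t}(s,\cdot)-\lambda_t\nabla\Omega(\pi_t(\cdot|s))\big]\Big)$ for all $s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg} with exact gradients. The temperature is a constant $\lambda$ unless stated otherwise. If $\Omega$ is steep and $\pi_t$ has a zero entry, the next gradient does not exist. We then say that the run \emph{breaks down}, and $\pi_t$ is its last iterate.

Step sizes are \emph{predetermined} if they are chosen without seeing the rewards, transitions or iterates. They may depend on $\Omega,\lambda,\gamma,\nu,|\AM|$, the target accuracy and the iteration budget. The step sizes in \cite{yang} are of this kind. All our lower bounds use the following family.

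\begin{defn}[Hard instances]
Let $\gamma\in[1/2,1)$ and $p,g\in[0,1]$. The MDP $\MM(p,g)$ has two actions, uniform $\nu$, and five states.
\begin{itemize}
\item The states $s_+$ and $s_-$ are absorbing, with rewards $1$ and $0$ under both actions.
\item At the \emph{fast} state, action 1 pays $p$ and leads to $s_+$ with probability $p$, and otherwise to $s_-$. Action 2 pays $0$ and leads to $s_-$.
\item The \emph{slow} state is absorbing. Action 1 pays $g$ and action 2 pays $0$.
\item At the \emph{gate} state both actions pay $0$. Action 1 leads to the slow state. Action 2 leads to $s_+$ with probability $3g/4$, and otherwise to $s_-$.
\end{itemize}
\end{defn}

The visitation weights of any two policies differ by a factor of at most $3$, so distribution mismatch plays no role in what follows.

\subsection{Lower Bound Analysis}
\begin{asmp}[Steep regularization at low temperature]\label{ass}
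The regularizer is steep, $\psi$ is convex on $(0,1/2]$, and $\lambda\Cphi\le2^{-15}$. The number $\delta\in(0,1/4]$ satisfies $\lambda\psi(\delta)\le H/2$, and $\xi\in(0,\delta]$ is defined by
\[
\lambda\psi(\xi)=(1-2\delta)H.
\]
\end{asmp}
The choice $\delta=1/4$ is always allowed. The convexity condition holds for Tsallis regularizers, because $\psi''(x)=(2-q)(x^{q-3}-(1-x)^{q-3})$.

\begin{thm}[Predetermined step sizes]\label{thm:low}
Let Assumption~\ref{ass} hold, and draw $p$ uniformly from $[1-\delta,1]$. Let $(\eta_t)$ be any positive sequence, possibly random but independent of $p$. The probability that the run on $\MM(p,2^{-7})$ contains an iterate $\pi_t$ with $t\le T$ and $\err_\lambda(\pi_t)\le2^{-14}H$ is at most $4T\xi/\delta^3$.
\end{thm}

\begin{rem}
At the fast state, the probability of action 2 falls steadily until it is below $\xi$. To avoid a breakdown it must land in $(0,\xi]$. Instances with different $p$ arrive at different times, so each iteration can land only an $O(\xi/\delta^3)$ fraction of them. The slow and gate states keep the error large until all instances have arrived. The argument does not linearize at the optimum, which is why it also excludes schedules with occasional long steps.
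\end{rem}

One might try to avoid Theorem~\ref{thm:low} by defining the update at the boundary in some way. For steps as small as those of \cite{yang}, no such convention restores a worst-case guarantee for the returned policy.

\begin{thm}[Failure in the interior]\label{thm:int}
Let Assumption~\ref{ass} hold, let $0<\eta_t\le1-\gamma$ be deterministic, and let $T<\delta^3/(4\xi)$.
\begin{enumerate}
\item[(i)] For some $p$, the iterates $\pi_0,\dots,\pi_T$ on $\MM(p,0)$ have positive entries and $\err_\lambda(\pi_T)>2^{-14}H$.
\item[(ii)] If $\sum_{t<T}\eta_t>30(1-\gamma)$, then for some $p$ the run on $\MM(p,0)$ never breaks down and $\err_\lambda(\pi_t)>2^{-14}H$ for infinitely many $t$.
\end{enumerate}
\end{thm}

In particular, a nonsummable schedule of such steps that does not depend on $\lambda$, for example $\eta_t=(1-\gamma)/(t+1)$, has a non-convergent run for every sufficiently small $\lambda$.

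\AR{} uses the temperature $2^{-j}\bar\lambda$ in epoch $j$ and starts each epoch at the previous output. These warm starts can bring all instances close to equilibrium, so a separate argument is needed.

\begin{thm}[\AR{} with Shannon entropy]\label{thm:ar}
Fix $\gamma\ge1/2$ and $\bar\eta,\bar\lambda>0$, and let $m=\lceil H\bar\eta\max\{4,e^{16}\bar\lambda\}\rceil$. Let $\varepsilon\le H/4000$. Choose any predetermined epoch lengths, and any predetermined step sizes in $(0,\bar\eta]$ that are nonincreasing within each epoch. Then there is $p\in[1/2,1]$ such that the run on $m$ disjoint copies of $\MM(p,20\varepsilon/H)$, with uniform $\nu$, has no iterate satisfying
\[
\err_0(\pi_t)\le\varepsilon\qquad\text{and}\qquad t\le\exp\Big(\frac{H^2}{320\,\varepsilon}\Big).
\]
\end{thm}

\subsection{Convergence Analysis}
We now turn to upper bounds. They hold for every MDP and any number of actions.

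\begin{thm}[Convergence without smoothness]\label{thm:up}
Let $\lambda\Cphi\le1$ and $\varepsilon\le1$, and use a constant step size $\eta\le1$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\Omega$ is Tsallis with $q\le1$, and $\eta\le\zeta^{2-q}/(H\lambda)$, where $\zeta$ solves
\[
\lambda\big(\phi'(1/|\AM|)-\phi'(\zeta)\big)=(|\AM|-1)H(1+\lambda\Cphi).
\]
\item[(ii)] $\Omega$ is Tsallis with $1<q<2$, and $\eta\le c\,(\varepsilon^{2-q}/\lambda)^{1/(q-1)}$, where $c>0$ is a suitable constant depending on $q,\gamma,|\AM|,\nm$.
\item[(iii)] $\|\nabla\Omega\|_2\le G$ on the simplex, and $\lambda G\le\varepsilon\sqrt{\nm}/(8H^2)$.
\end{enumerate}
Then the run never breaks down, and $\|V_\lambda^*-V_\lambda^{\pi_T}\|_\infty\le\varepsilon$ for all $T\ge16H^2/(\eta\nm\varepsilon)$. The initial policy may be arbitrary in cases (ii) and (iii). In case (i) it may be any policy with entries at least $\zeta$.
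\end{thm}

\begin{rem}
Since $\zeta$ shrinks when $\lambda$ does, Theorem~\ref{thm:up} applies to successive epochs of \AR. Taking a final temperature of order $\varepsilon$ and using \eqref{eq:bias} gives the predetermined-step upper bounds in the last column of Table~\ref{tab}. In particular, case (iii) keeps the $O(1/\varepsilon)$ rate of \cite{yang} without any bound on $\nabla^2\Omega$.
\end{rem}

\subsection{Examples of $\Omega$}
In this subsection, \emph{complexity} means the least $T$ for which some predetermined step sizes produce, on every five-state, two-action MDP with uniform $\nu$, an iterate $\pi_t$ with $t\le T$ and $\err_\lambda(\pi_t)\le\varepsilon$. We fix $\gamma\ge1/2$ and $\varepsilon\le\min\{1,2^{-14}H\}$, and let $\lambda\to0$.

\subsubsection{Shannon Entropy}
Take $\delta=\lambda/H$. Then $\lambda\psi(\delta)\le\lambda\log(H/\lambda)\le H/2$ and $\xi\le e^{2-H/\lambda}$. In Theorem~\ref{thm:up} we have $1/\zeta=2^{H+1}e^{H/\lambda}$. This gives the following bounds.

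\begin{cor}
For sufficiently small $\lambda$, the complexity for Shannon entropy lies between
\[
\frac{\lambda^3}{30H^3}\,e^{H/\lambda}\qquad\text{and}\qquad\Big\lceil\frac{160\cdot2^HH^3\lambda}{\varepsilon}\,e^{H/\lambda}\Big\rceil .
\]
\end{cor}

\subsubsection{Tsallis Entropy}
For $q<1$, take $\delta=1/4$. Both $\xi$ and $\zeta$ have order $\lambda^{1/(1-q)}$, and so does the step size $\zeta^{2-q}/(H\lambda)$. For $q>1$ we use case (ii) of Theorem~\ref{thm:up}.

\begin{cor}
The complexity is $\Theta(\lambda^{-1/(1-q)})$ for $0<q<1$. For $1<q<2$ it is $O\big(\varepsilon^{-1}+(\lambda/\varepsilon)^{1/(q-1)}\big)$.
\end{cor}

Thus both sides of $q=1$ are polynomial, for different reasons. A steeper regularizer keeps the iterates polynomially far from the boundary, and a regularizer with finite slope lets them touch it.

\subsubsection{Other Regularizers}
Choose $x_0=1/2$ and $0<x_{k+1}\le x_k/2$. Let $\chi$ be piecewise linear with $\chi(x_k)=k$ and $\chi=0$ on $[1/2,1]$, and put $\phi'(x)=x-\chi(x)$. Then $\Omega$ is $1$-strongly convex, $\Cphi\le5/4$, and $\psi(x)=1-2x+\chi(x)$ is convex on $(0,1/2]$. For $\lambda=2^{-16}$ and $\delta=1/4$ we get $\xi\le x_1$, and $x_1$ can be arbitrarily small. Hence, for predetermined steps, boundedness and strong convexity (Assumption 3.1 of \cite{yang}) imply no uniform iteration bound at all, even at one fixed temperature.

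\section{Discussion on Predetermined and Adaptive Step Sizes}\label{sec:ad}
For Shannon entropy, the curvature at the optimal policy can be of order $\lambda e^{H/\lambda}$. One might therefore expect any rule that keeps the iterates in the interior to be forced into exponentially small steps. This is false.

\begin{thm}[Adaptive step sizes]\label{thm:ad}
Let $\Omega$ be Shannon entropy and let $\lambda,\varepsilon\in(0,1]$. There is a rule that chooses $\eta_t$ from $\pi_t$ and the gradient at $\pi_t$, with the following property. On every two-action MDP, Algorithm~\ref{alg} reaches $\err_\lambda(\pi_t)\le\varepsilon$ within $\mathrm{poly}(H,1/\nm,1/\varepsilon)$ iterations, using steps $\eta_t\le1-\gamma$ and without breaking down. The bound does not depend on $\lambda$.
\end{thm}

The rule takes steps of a fixed Euclidean length. When the boundary is in the way, it stops so close to the boundary that the entropy dominates the next gradient. The following step then returns the offending coordinates to the interior and hardly moves the others.

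\begin{rem}
This rule relies on exact arithmetic. Its purpose is to show where Theorem~\ref{thm:low} stops being true. In practice one would change the iteration, for instance by using $\phi'(x)=\log\max\{x,\varepsilon\}$, to which Theorem~\ref{thm:up}(iii) applies. Our lower bounds do not cover such modified regularizers.
\end{rem}

\section{Conclusion}
The polynomial guarantees of \cite{yang} extend to every Tsallis regularizer with $q\in(0,2]$ except Shannon entropy. For Shannon entropy the conjectured convergence holds, but predetermined step sizes need exponential time, and we have identified the exponent. Two questions remain open. We do not know whether Theorem~\ref{thm:ar} holds when step sizes may increase within an epoch, or whether Theorem~\ref{thm:ad} extends to more than two actions.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
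\bibitem{cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 2022.
\bibitem{fhh} I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{geist} M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem{grimmer} B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.}, 2019.
\bibitem{kl} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{labbi} S. Labbi, D. Tiapkin, P. Mangold, E. Moulines. Beyond softmax and entropy: convergence rates of policy gradients with $f$-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604.
\bibitem{lan} G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. \emph{Math. Program.}, 2023.
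\bibitem{li} G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
\bibitem{ly} T.-Y. Li, J. Yorke. Period three implies chaos. \emph{Amer. Math. Monthly}, 1975.
\bibitem{liuppg} J. Liu, W. Li, D. Lin, K. Wei, Z. Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104.
\bibitem{liuelem} J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372.
\bibitem{nesterov} Y. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{shor} N. Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{xiao} L. Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 2022.
\bibitem{yang} W. Yang, X. Li, G. Xie, Z. Zhang. Finding the near optimal policy via adaptive reduced regularization in MDPs. arXiv:2011.00213.
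\bibitem{zhan} W. Zhan, S. Cen, B. Huang, Y. Chen, J. Lee, Y. Chi. Policy mirror descent for regularized reinforcement learning: a generalized framework with linear convergence. \emph{SIAM J. Optim.}, 2023.
\bibitem{zhang} J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix
\begin{center}{\huge\bf Appendix}\end{center}

\section{Proof of Section~\ref{sec:main}}
\subsection{Dynamics on $\MM(p,g)$}
Consider $m$ disjoint copies of $\MM(p,g)$, where $m=1$ except in Theorem~\ref{thm:ar}. All copies evolve identically. The policies at $s_+$ and $s_-$ stay uniform, so these states have regularized values $H$ and $0$. Let $x_t,y_t,z_t$ be the probabilities of action 2 at the fast, slow and gate states. All three start at $1/2$. Put
\[
a_t=\frac{H\eta_t}{10m},\qquad\tau_t=\sum_{i<t}a_i,\qquad\ell_t=\frac{\lambda_t}{H},\qquad\omega_t=1+\gamma(1-z_t)\in[1,2].
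\]
The fast and gate states have weight $1/(5m)$, and the slow state has weight $H\omega_t/(5m)$. Writing $\Omega(y)$ for $\Omega(1-y,y)$, the slow state has value $H(g(1-y_t)-\lambda_t\Omega(y_t))$. With $[\,\cdot\,]$ denoting truncation to $[0,1]$, Algorithm~\ref{alg} becomes
\begin{align}
x_{t+1}&=\big[x_t-a_t(p-\ell_t\psi(x_t))\big],\label{eq:x}\\
y_{t+1}&=\big[y_t-\omega_ta_t(g-\lambda_t\psi(y_t))\big],\label{eq:y}\\
z_{t+1}&=\big[z_t+a_t\big(\gamma g(y_t-\tfrac14)+\gamma\lambda_t\Omega(y_t)+\ell_t\psi(z_t)\big)\big].\label{eq:z}
\end{align}
The recursion for $(y_t,z_t)$ does not involve $p$. Adding the losses at the three states and using $\gamma\ge1/2$ gives
\begin{equation}\label{eq:loss}
\err_0(\pi_t)\ge\frac H5\Big(px_t+gy_t+\frac{gz_t}8\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}
By conditioning, we may assume that the step sizes are deterministic. Write $\ell=\lambda/H$. For $p\in[1-\delta,1]$ and $x\in[\xi,1/2]$ we have
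\begin{equation}\label{eq:speed}
\delta\le p-\ell\psi(x)\le1.
\end{equation}
So $x_t$ decreases as long as it is at least $\xi$. The first lemma shows that no choice of steps can bring two instances together during this descent.

\begin{lem}[Separation of orbits]\label{lem:lag}
Let $(x_i)$ and $(x_i')$ solve \eqref{eq:x} with parameters $p<p'$ in $[1-\delta,1]$. If $x_i,x_i'\ge\xi$ for $i<t$ and $x_t'\ge\xi$, then $x_t-x_t'\ge\delta(p'-p)\tau_t$.
\end{lem}
\begin{proof}
Let $v(x)=p'-\ell\psi(x)$, which is concave on $(0,1/2]$, and let $d_i=x_i-x_i'$. Suppose that $d_i\ge0$, as is true for $i=0$. Then $x_{i+1}'<x_i'\le x_i$ and $x_i'-x_{i+1}'=a_iv(x_i')$. Comparing secant slopes gives
\[
v(x_i)-v(x_i')\le d_i\,\frac{v(x_i')-v(x_{i+1}')}{a_iv(x_i')}.
\]
Therefore
\[
d_{i+1}\ge d_i-a_i\big(v(x_i)-v(x_i')\big)+a_i(p'-p)\ge d_i\frac{v(x_{i+1}')}{v(x_i')}+a_i(p'-p).
\]
In particular $d_{i+1}\ge0$. Divide by $v(x_{i+1}')\in[\delta,1]$ and sum over $i$ to get $d_t/v(x_t')\ge(p'-p)\tau_t$. The claim follows from \eqref{eq:speed}.
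\end{proof}

Let $t_0$ be the first index with $\tau_{t_0}>3$, and let $t_0=\infty$ if there is none.

\begin{lem}[Few instances survive]\label{lem:few}
If $t_0<\infty$, the set of $p\in[1-\delta,1]$ with $x_0,\dots,x_{t_0}\in(0,1)$ has measure at most $4t_0\xi/\delta^2$.
\end{lem}
\begin{proof}
Suppose first that $x_0,\dots,x_{t_0}>\xi$. A step from $x_i\ge\delta$ has speed at least $1-\delta-1/2\ge1/4$, so these steps contribute at most $2$ to $\tau_{t_0}$. The remaining steps cover a distance less than $\delta$ at speed at least $\delta$, so they contribute at most $1$. This contradicts $\tau_{t_0}>3$. Hence every surviving $p$ lies in one of the sets
\[
U_t=\{p\in[1-\delta,1]:\ x_0,\dots,x_{t-1}>\xi,\ \ 0<x_t\le\xi\},\qquad1\le t\le t_0.
\]

Take $p<p'$ in $U_t$. Shorten the last step from $a_{t-1}$ to the value $\tilde a$ for which the orbit of $p'$ lands exactly at $\xi$. Let $\tilde x$ be the corresponding position for $p$. The shortened steps sum to at least $1/2-\xi\ge1/4$, by \eqref{eq:speed}. Lemma~\ref{lem:lag} then gives
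\[
\tilde x-\xi\ge\delta(p'-p)/4.
\]
On the other hand, $x_t'>0$ implies $a_{t-1}-\tilde a\le\xi/\delta$. The orbit of $p$ has speed at most $1$ and ends at $x_t\le\xi$, so $\tilde x-\xi\le\xi/\delta$. Thus $U_t$ has diameter at most $4\xi/\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
On $[3/8,5/8]$ we have
\begin{equation}\label{eq:mid}
\lambda|\psi|\le\tfrac83\lambda\Cphi\le2^{-13}.
\end{equation}
Suppose that $y_t,z_t\in[3/8,5/8]$. With $g=2^{-7}$, equations \eqref{eq:y} and \eqref{eq:z} move each coordinate by at most $a_t/32$. Moreover $z_{t+1}\ge z_t$, because $\gamma g(y_t-1/4)\ge2^{-11}$. By induction, $y_t,z_t\in[3/8,5/8]$ for $t<t_0$, and $z_t\ge1/2$ for $t\le t_0$. For these iterates, \eqref{eq:bias} and \eqref{eq:loss} give
\[
\err_\lambda(\pi_t)\ge\frac H{10240}-2^{-15}H>2^{-14}H.
\]
Success by time $T$ therefore requires $t_0<T$ and no breakdown up to time $t_0$. By Lemma~\ref{lem:few}, this has probability at most $4T\xi/\delta^3$.
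\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}}
\begin{proof}
Here $g=0$, so $y_t=z_t=1/2$ for all $t$. Also $a_t\le1/10$. By \eqref{eq:bias} and \eqref{eq:loss}, the error exceeds $2^{-14}H$ whenever $p\ge1/64$ and $x_t\ge3/8$. By \eqref{eq:mid}, the orbit of $p=1/64$ has speed at most $1/32$ in $[3/8,5/8]$, so it stays there while $\tau_t\le4$. This proves (i) if $\tau_T\le3$.

Now let $\tau_T>3$, which is the hypothesis of (ii). Then $t_0\le T$ and $\tau_{t_0}\le4$. Call a half-open interval $I\subset[1/64,1]$ a \emph{sweep at time $t$} if it has three properties:
\begin{itemize}
\item $x_0(p),\dots,x_t(p)\in(0,1)$ for all $p\in I$;
\item $x_t\in[3/8,5/8]$ at the closed end of $I$;
\item $x_t$ tends to $0$ or to $1$ at the open end of $I$.
\end{itemize}

Since $4t_0\xi/\delta^2<\delta$, Lemma~\ref{lem:few} shows that some $p\in[1-\delta,1]$ breaks down by time $t_0$. The surviving parameters form a relatively open set that contains $1/64$. So there is a least $p^\circ>1/64$ that breaks down at some time $t_1\le t_0$. The function $x_{t_1}$ is continuous at $p^\circ$, so $[1/64,p^\circ)$ is a sweep at time $t_1$.

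Given a sweep $I$ at time $t$, let $\hat x(p)$ be the right side of \eqref{eq:x} before truncation. It is continuous on $I$. There are two cases.
\begin{itemize}
\item If $x_t\to0$ at the open end, then $\hat x\to+\infty$ there by steepness. At some point of $I$ we have $x_t=3/8$, and there $\hat x\le3/8$ by \eqref{eq:mid}. So $I$ contains a compact interval on which $\hat x$ runs from $1/2$ to $1$, lying strictly between these values in the interior.
\item If $x_t\to1$, then $\hat x\to-\infty$. At some point of $I$ we have $x_t=5/8$, and there $\hat x\ge5/8-(1+2^{-13})/10>1/2$. So $I$ contains a compact interval on which $\hat x$ runs from $1/2$ to $0$ in the same sense.
\end{itemize}
Deleting the endpoint where $\hat x\in\{0,1\}$ gives a sweep at time $t+1$ whose closure lies in $I$.

Thus there are sweeps at all times $t\ge t_1$. The closed end of the sweep at time $T$ proves (i). By compactness, all the sweeps share a point $p$. Its run never breaks down. Since the two cases alternate, it has $x_t\ge1/2$ at every second time after $t_1$. This proves (ii).
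\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar}}
Here $\psi(x)=\log\frac{1-x}x$. The choice of $m$ gives $a_t\le1/32$ and $a_t\lambda_t\le e^{-18}$. Put $b_t=a_t\ell_t$, and let
\[
x_t^*(p)=\frac1{1+e^{p/\ell_t}}
\]
be the fixed point of step $t$ of \eqref{eq:x}. We say that $p>0$ \emph{overshoots} at step $t$ if $x_{t+1}(p)\le x_t^*(p)$. We say that $p$ \emph{descends up to time $t$} if it overshoots at no step $i<t$. The fixed points are nonincreasing in time, so such an orbit is decreasing and positive.

Let $\sigma(u,v)$ be the absolute secant slope of $\psi$ between $u,v\in(0,1/2]$. By convexity it is nonincreasing in each argument. Before truncation,
\[
x_{t+1}-x_t^*=(x_t-x_t^*)\big(1-b_t\sigma(x_t^*,x_t)\big).
\]
For $x_t^*<x_t\le1/2$ we have $1/x_t\le\sigma(x_t^*,x_t)\le2/x_t^*$. Hence, for an orbit that descends up to time $t$,
\begin{equation}\label{eq:over}
\text{an overshoot at step $t$ implies }b_t\ge x_t^*/2,\qquad\text{and no overshoot implies }b_t<x_t.
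\end{equation}

\begin{lem}[Comparison]\label{lem:cmp}
If $p'$ descends up to time $t$, so does every $p\in(0,p')$, and $x_t(p)\ge x_t(p')$.
\end{lem}
\begin{proof}
We use induction on $t$, with primes for the orbit of $p'$. Since $x_t^*\ge x_t^{*\prime}$ and $x_t\ge x_t'$, we have $b_t\sigma(x_t^*,x_t)\le b_t\sigma(x_t^{*\prime},x_t')<1$. So $p$ does not overshoot. Likewise $b_t\sigma(x_t',x_t)<1$, and therefore
\[
x_{t+1}-x_{t+1}'=(x_t-x_t')\big(1-b_t\sigma(x_t',x_t)\big)+a_t(p'-p)\ge0.\qedhere
\]
\end{proof}

\begin{lem}[Avoiding breakdown forces descent]\label{lem:desc}
If $x_t(p)\in(0,1)$ for all $t\le N$ and all $p\in[1/2,1]$, then $p=1/2$ descends up to time $N$.
\end{lem}
\begin{proof}
While $\ell_t>1/16$ we have $x_t^*(1)>e^{-17}>2b_t$. So $p=1$ descends through these epochs, by \eqref{eq:over}. Over the remaining epochs, the values $4\ell$ sum to at most $1/2$. By Lemma~\ref{lem:cmp}, it suffices to prove the following claim for an epoch with $\ell\le1/16$: if $P\in[1/2+4\ell,1]$ descends up to the start of the epoch, then $p_0=P-4\ell$ overshoots at no step $t<N$ of the epoch.

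Suppose that $p_0$ first overshoots at such a step $t$. We drop the time index from $x^*$. Steps are nonincreasing within the epoch, so \eqref{eq:over} gives $b_i\ge x^*(p_0)/2$ for all its steps $i\le t$. For $p\in K:=[P-\ell,P]$, put $u(p)=x^*(p-\ell)$. Then
\[
x^*(p)<u(p)\le x^*(p_0+2\ell)\le2e^{-2}x^*(p_0)<b_i.
\]
Step $i$ with parameter $p$ sends $u(p)$ to $u(p)-b_i<0$. Since there is no breakdown,
\begin{equation}\label{eq:neq}
x_i(p)\ne u(p)\qquad\text{for all $p\in K$ and all steps $i\le t$ of the epoch.}
\end{equation}

We show by induction that $x_i>u$ on $K$ for these $i$. At the start of the epoch, $x_i(p)$ either equals $1/2$ or exceeds the fixed point for a temperature at least twice the current one. So $x_i(p)>x^*(p/2)\ge u(p)$.

Assume that the inequality holds up to index $i\le t$. Then $P$ descends up to time $i$, and Lemma~\ref{lem:cmp} gives $u(P)<x_i(P)\le x_i(P-\ell)$. The function $F(x)=x-a_i(P-\ell\psi(x))$ is convex on $(0,1/2]$. It is negative at $u(P)$, and it is positive at $x_i(P)$ because $P$ does not break down. Hence it is positive at $x_i(P-\ell)$, and
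\[
x_{i+1}(P-\ell)=F(x_i(P-\ell))+b_i>b_i>u(P-\ell).
\]
If $i<t$, continuity in $p$ and \eqref{eq:neq} extend this inequality to all of $K$, which completes the induction. For $i=t$ it shows that $P-\ell$ descends up to time $t+1$. By Lemma~\ref{lem:cmp} so does $p_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
Let $g=20\varepsilon/H$. By \eqref{eq:loss}, $\err_0(\pi_t)\le\varepsilon$ requires $y_t\le1/4$. If the recursion for $(y_t,z_t)$ never produces such an iterate, we are done. Otherwise let $N+1$ be the first such index. If some $p\in[1/2,1]$ breaks down by time $N$, that $p$ proves the theorem. So by Lemma~\ref{lem:desc} we may assume that $p=1/2$ descends up to time $N$. It remains to bound $N$ from below.

On $[1/4,1/2]$ we have $0\le\psi(y)\le\frac{16}3(\frac12-y)$. Hence $y_t\in(1/4,1/2]$ for $t\le N$, and step $t$ lowers $y$ by at most $2a_tg\le1/16$. So after its last visit above $3/8$, the sequence $y_t$ must fall by at least $1/16$ through steps that start in $(1/4,3/8]$. There $\psi>1/2$, so $y$ falls only if $\lambda_t\le2g$. Call a step with $\lambda_t\le2g$ \emph{cold}. We have shown that
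\begin{equation}\label{eq:cold}
\sum_{t\le N,\ t\text{ cold}}a_t\ge\frac1{32g}\ge6.
\end{equation}

Now follow the orbit of $p=1/2$. It is decreasing and positive, so the steps $t<N$ with $1/2-\ell_t\psi(x_t)\ge1/4$ have $\sum a_t\le2$. At every other step $t<N$ we have $x_t<e^{-1/(4\ell_t)}$, and \eqref{eq:over} gives
\[
a_t<\ell_t^{-1}e^{-1/(4\ell_t)}\le3e^{-1/(8\ell_t)}.
\]
A cold step has $\ell_t\le40\varepsilon/H^2$. So \eqref{eq:cold} yields $6\le2+\frac1{32}+3Ne^{-H^2/(320\varepsilon)}$, and hence $N\ge e^{H^2/(320\varepsilon)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Write $V_t=V_\lambda^{\pi_t}$, $Q_t=Q_\lambda^{\pi_t}$ and $E_t=\|V_\lambda^*-V_t\|_\infty\le2H$.

\begin{lem}[Inexact improvement]\label{lem:imp}
Let $\kappa\ge0$. Suppose that at every state the vectors $p=\pi_t(\cdot|s)$ and $p^+=\pi_{t+1}(\cdot|s)$ satisfy
\begin{equation}\label{eq:kappa}
\lambda D_\Omega(p^+\|p)\le\frac{\|p^+-p\|_2^2}{2H\eta}+\kappa.
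\end{equation}
Then $E_{t+1}\le E_t-\frac{\eta\nm}{4H^2}E_t^2+H\kappa$.
\end{lem}
\begin{proof}
Fix $s$, and let $h=\eta w^{\pi_t}(s)\in[\eta\nm,\eta H]$. The function $f(u)=\langle Q_t(s,\cdot),u\rangle-\lambda\Omega(u)$ is concave, and $f(p)=V_t(s)$. The point $p^+$ maximizes $\langle\nabla f(p),u-p\rangle-\|u-p\|_2^2/(2h)$ over the simplex. With \eqref{eq:kappa} and concavity, this gives
\[
f(p^+)\ge f(u)-\frac{\|u-p\|_2^2}{2h}-\kappa\qquad\text{for all }u\in\Delta(\AM).
\]
The Bellman equation reads $V_{t+1}(s)=f(p^+)+\gamma[P^{\pi_{t+1}}(V_{t+1}-V_t)](s)$. Taking $u=p$ at every state shows that $V_{t+1}-V_t\ge-H\kappa$. Hence $V_{t+1}(s)\ge f(p^+)-\gamma H\kappa$.

Now take $u=(1-\beta)p+\beta\pi_\lambda^*(\cdot|s)$, where $\pi_\lambda^*$ is optimal and $\beta\in[0,1]$. We have $f(\pi_\lambda^*(\cdot|s))\ge V_\lambda^*(s)-\gamma E_t$ and $\|u-p\|_2^2\le2\beta^2$. Therefore
\[
E_{t+1}\le\Big(1-\frac\beta H\Big)E_t+\frac{\beta^2}{\eta\nm}+H\kappa.
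\]
Choose $\beta=\eta\nm E_t/(2H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $k=\eta\nm/(4H^2)$, and suppose that \eqref{eq:kappa} always holds with
\begin{equation}\label{eq:need}
\kappa\le\frac{\eta\nm\varepsilon^2}{32H^3}.
\end{equation}
If $E_t\ge\varepsilon/2$, Lemma~\ref{lem:imp} gives $E_{t+1}\le E_t-kE_t^2/2$, so $1/E_t$ grows by at least $k/2$. If $E_t\le\varepsilon/2$, it gives $E_{t+1}\le\varepsilon$. Hence $E_T\le\varepsilon$ for all $T\ge4/(k\varepsilon)$. It remains to check \eqref{eq:need} in each case.

(i) Write $A=|\AM|$ and $B=H(1+\lambda\Cphi)$, and suppose that all entries of $p$ are at least $\zeta$. Projecting the gradient step onto the affine hull of the simplex gives the entries
\[
p_a-h\lambda\phi'(p_a)+\frac hA\sum_b\big(Q_t(s,a)-Q_t(s,b)\big)+\frac{h\lambda}A\sum_b\phi'(p_b).
\]
The map $x\mapsto x-h\lambda\phi'(x)$ is nondecreasing on $[\zeta,1]$, since $h\lambda\zeta^{q-2}\le1$. Also, some $p_b$ is at least $1/A$. So each entry is at least
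\[
\zeta+\frac hA\Big(\lambda\big(\phi'(1/A)-\phi'(\zeta)\big)-(A-1)B\Big)=\zeta.
\]
This point therefore lies in the simplex and equals $p^+$. By induction all entries stay at least $\zeta$. On that region $\phi''\le\zeta^{q-2}$, so \eqref{eq:kappa} holds with $\kappa=0$.

(ii) We have $|\phi'(x)-\phi'(y)|\le|x-y|^{q-1}/(q-1)$. Hence $\lambda D_\Omega(p^+\|p)\le C\sum_a|p_a^+-p_a|^q$, where $C=\lambda/(q-1)$. The quantity $Cr^q-r^2/(2H\eta)$ is positive only for $r<(2CH\eta)^{1/(2-q)}$. So we may take
\[
\kappa=|\AM|\,C(2CH\eta)^{q/(2-q)}=c'\eta\,(\lambda\eta^{q-1})^{2/(2-q)},
\]
where $c'$ depends only on $q,\gamma,|\AM|$. Since $\lambda\eta^{q-1}\le c^{q-1}\varepsilon^{2-q}$, this satisfies \eqref{eq:need} when $c$ is small enough.

(iii) Here $D_\Omega(p^+\|p)\le2G\|p^+-p\|_2$. So \eqref{eq:kappa} holds with $\kappa=2H\eta\lambda^2G^2$, which satisfies \eqref{eq:need}.
\end{proof}

\section{Proof of Section~\ref{sec:ad}}
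\subsection{Proof of Theorem~\ref{thm:ad}}
Identify a policy with the vector $x\in[0,1]^S$ of probabilities of action 2, where $S=|\SM|\le1/\nm$. Let $J(x)=V_\lambda^x(\nu)$. As long as it stays in the open cube, Algorithm~\ref{alg} reads $x^+=x+\frac\eta2\nabla J(x)$, where
\begin{equation}\label{eq:grad}
\partial_sJ(x)=w^x(s)\big(Q_\lambda^x(s,2)-Q_\lambda^x(s,1)+\lambda\psi(x_s)\big).
\end{equation}
Write $n(x)=\nabla J(x)/\|\nabla J(x)\|_2$, and set
\[
\theta=\Big(\frac{\nm\varepsilon}{256H^4S^{3/4}}\Big)^2,\qquad\Gamma=\frac{\theta\nm\varepsilon}{4H},\qquad\beta=\frac{\Gamma^2}{32H^4},\qquad R=2\theta\sqrt S.
\]

\paragraph{The rule.}
If $x+\beta n(x)$ is in the open cube, move there. We call this a \emph{full step}. Otherwise the ray in direction $n(x)$ meets the boundary at a point $\bar x$ within distance $\beta$. Move along the ray to a point $x'$ so close to $\bar x$ that the next step is full.

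Such a point exists. In \eqref{eq:grad} the weight lies in $[\nm,H]$, and the difference of $Q$-values is at most $2H$ in absolute value. Let $x'\to\bar x$. For each $s$ with $\bar x_s\in\{0,1\}$, the derivative $\partial_sJ(x')$ diverges and points into the cube. The other derivatives stay bounded. So a full step from $x'$ moves the former coordinates inward by at most $\beta<1/2$, and it moves the others by amounts that tend to zero. These estimates are uniform over MDPs, so $x'$ can be chosen without further gradient evaluations. Thus every step has length at most $\beta$, and at least every second step is full.

\medskip
To analyze the rule, let $f_s^x(u)=(1-u)Q_\lambda^x(s,1)+uQ_\lambda^x(s,2)-\lambda\Omega(u)$ and $I_s(x,y)=f_s^x(y_s)-f_s^x(x_s)$. Subtracting the Bellman equations of $x$ and $y$ gives the performance difference identity
\begin{equation}\label{eq:pd}
J(y)-J(x)=\sum_sw^y(s)I_s(x,y).
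\end{equation}

\begin{lem}\label{lem:weak}
Let $d=\|x-y\|_\infty$. Then $|J(y)-J(x)|\le4H^2\sqrt d$. If $x$ is in the open cube, then also
\[
\langle\nabla J(x),y-x\rangle\ge J(y)-J(x)-8H^3d^{3/2}.
\]
\end{lem}
\begin{proof}
The binary entropy changes by at most $2\sqrt d$ over a distance $d$. So $|I_s(x,y)|\le2Hd+2\sqrt d\le4H\sqrt d$, and the first claim follows from \eqref{eq:pd}. By concavity of $f_s^x$, we have $\langle\nabla J(x),y-x\rangle\ge\sum_sw^x(s)I_s(x,y)$. The identity $w^y-w^x=\gamma w^x(P^y-P^x)(I-\gamma P^y)^{-1}$ gives $\|w^y-w^x\|_1\le2H^2d$. Comparing with \eqref{eq:pd} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Let $x$ be an iterate with $\err_\lambda(x)>\varepsilon$. We show that within $2R^2/\beta^2+2$ further steps, some iterate has value greater than $J(x)+\Gamma$.

Let $\hat x_s$ maximize $f_s^x$. Then $I_s(x,\hat x)\ge0$ for all $s$. Applying \eqref{eq:pd} to an optimal policy shows that $I_s(x,\hat x)\ge\varepsilon/H$ for some $s$. By concavity and \eqref{eq:pd}, the point $y=x+\theta(\hat x-x)$ has $J(y)\ge J(x)+4\Gamma$. Let $z$ be the projection of $y$ onto $[\beta,1-\beta]^S$. Then $\|x-z\|_2\le R$. By Lemma~\ref{lem:weak}, every $z'$ with $\|z'-z\|_2\le\beta$ satisfies
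\[
J(z')\ge J(y)-4H^2\sqrt{2\beta}\ge J(x)+3\Gamma.
\]

Consider an iterate $x'$ with $\|x'-z\|_2\le R$ and $J(x')\le J(x)+\Gamma$. Since $8H^3(2R)^{3/2}=\Gamma$, Lemma~\ref{lem:weak} gives
\[
\langle\nabla J(x'),z'-x'\rangle\ge\Gamma\qquad\text{whenever }\|z'-z\|_2\le\beta.
\]
The choice $z'=z$ shows that $\|\nabla J(x')\|_2\ge\Gamma/R$. So the rule is well defined at $x'$, and its step size is at most $2\beta R/\Gamma\le1-\gamma$. The choice $z'=z-\beta n(x')$ shows that $\langle n(x'),z-x'\rangle\ge\beta$. Hence a step of length $b\le\beta$ lowers $\|x'-z\|_2^2$ by at least $2b\beta-b^2\ge b\beta$.

It follows that the iterates stay within distance $R$ of $z$ until the value exceeds $J(x)+\Gamma$, and that at most $R^2/\beta^2$ full steps occur before then. This proves the claim. The range of $J$ has length at most $2H$. So an iterate with error at most $\varepsilon$ appears within $(2H/\Gamma)(2R^2/\beta^2+2)$ steps, which is polynomial in $H$, $1/\nm$ and $1/\varepsilon$.
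\end{proof}

\end{document}
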